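\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\A}{\mathbf A}
\newcommand{\D}{\mathbf D}
\newcommand{\Q}{\mathbf Q}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\bm\Gamma}
\newcommand{\Sg}{\bm\Sigma}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\vb}{\bm b}
\newcommand{\vc}{\bm c}
\newcommand{\vd}{\bm d}
\newcommand{\vh}{\bm h}
\newcommand{\vq}{\bm q}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vR}{\bm R}
\newcommand{\vS}{\bm S}
\newcommand{\vT}{\bm T}
\newcommand{\vU}{\bm U}
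\newcommand{\sti}{\sum_{i=1}^n}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Asymptotic Quadraticity for Generalized\\ Minimum Distance Estimation with Dependent Errors}\\[.2cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The theory of generalized minimum distance estimators in Kim (2017) rests on a uniform quadratic approximation of a Cram\'er--von Mises type distance. This paper gives a short, self-contained proof of that approximation. With the weights used for estimation, the residual empirical process is a monotone map of the regression parameter, and one deterministic inequality reduces uniform convergence to a variance bound. Two of the original assumptions become unnecessary. Arbitrary weights are also covered, and the expansion and asymptotic normality of the estimator are deduced. As in the original proof, mixing is required of the transformed errors. An example shows that mixing of the untransformed errors is not enough.
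\end{abstract}

\noindent\textit{Keywords}: Asymptotic quadraticity; Minimum distance estimation; Monotone map; Strong mixing

\section{Introduction}

Suppose that the observations follow the regression model
\begin{equation}\label{model}
y_i=\bm x_i'\bbeta+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
with nonrandom $\bm x_i\in\R^p$, an unknown $\bbeta\in\R^p$, and stationary errors of mean zero. A minimum distance (m.d.) estimator of $\bbeta$ makes a weighted empirical process of the residuals as small as possible in a Cram\'er--von Mises (CvM) type norm.

Koul and DeWet (1983) studied such estimators for independent errors with a known distribution. Koul (2002, Chapter 5) treats unknown symmetric distributions, and Yang (1996) considered a single slope under $\varphi$-mixing. Kim (2017) first transforms the data by a matrix $\Q$, as in generalized least squares, and allows strongly mixing errors. The main result there, Theorem 3.1, says that the distance is uniformly close in mean to a quadratic function near $\bbeta$. The limit theory of the estimator is derived from it.

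The only earlier proof known to us is Kim's, which follows Koul (2002, Section 5.5). It separates the remainder into a random and a nonrandom part and splits the weights by sign. The random part is bounded at a fixed parameter value through a covariance inequality from Deo (1973) and a summability lemma. Each part then needs its own uniformity argument, for which the reader is referred to (5.5.5) and (5.5.11) of Koul (2002).

Here the remainder is kept whole. For the weights used in estimation, it is a monotone map minus a linear one. Such a map is controlled on a ball by its values at finitely many points (Lemma \ref{mono}). Integrating this inequality replaces both uniformity arguments. No brackets or sign splitting occur, and the assumption that controls the brackets, (a.4), is not needed. At a fixed point the variance involves only covariances of two indicators, which the definition of mixing bounds directly (Lemma \ref{var}). This step does not need the design condition (a.1). No result on empirical or mixing processes is quoted in the proof of the main theorem.

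The principle that monotonicity turns pointwise into uniform convergence is old. See Rockafellar (1970, Theorem 25.7) for gradients of convex functions, and Brown (1985), Ritov (1987) and Pollard (1991) for related statistical results. Our point is that an explicit form of it can be integrated against an infinite measure and then in expectation, as the theorem requires. The covariance bound for indicators is standard; see Rio (2017). The supplementary argument for arbitrary weights is a condensed form of Koul's bracketing, and the passage from the distance to its minimizer also follows his scheme.

Section \ref{setup} defines the mixing numbers and the distance. Section \ref{results} states the results and explains how the assumptions of Kim (2017) are read. Section \ref{examples} shows that two corrections to the printed statements cannot be omitted. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $|g|_H^2=\int\|g(y)\|^2dH(y)$. Dependence on $n$ is mostly suppressed, and $C$ denotes finite constants that do not depend on $n$.

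\section{Mixing numbers \& the distance}\label{setup}

Let $\X$ be the design matrix and $\Q$ a nonrandom $n\times n$ matrix with rows $\vq_i'$, such that $\Q\X$ has rank $p$. Put
\[
\A=(\X'\Q'\Q\X)^{-1/2},\qquad e_i=\vq_i'\bm\varepsilon,\qquad \vc_i=\A\X'\vq_i,\qquad \theta_i=\|\vc_i\|.
\]
For symmetric $\Q$ this is the matrix $\A$ of Kim (2017). We have $\sum_i\vc_i\vc_i'=\mathbf I_{p\times p}$ and $\sum_i\theta_i^2=p$. The standing assumptions of that paper remain in force. The Noether condition $\max_i\theta_i\to0$ holds, each $e_i$ is symmetric about zero with distribution function $F_i$, and $H$ is a $\sigma$-finite measure on $\R$, symmetric about zero.

The strong mixing number of the transformed errors is
\[
\alpha(k)=\sup_{n,m}\,\sup\big\{|P(B\cap B')-P(B)P(B')|:\ B\in\sigma(e_i,\,i\le m),\ B'\in\sigma(e_i,\,i\ge m+k)\big\}.
\]
Let $\alpha_2(k)$ be the supremum of $|\Cov(I(e_i\in J),I(e_j\in J'))|$ over all $n$, all $|i-j|=k$ and all intervals $J,J'$. Thus $\alpha_2(k)\le\alpha(k)$.

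Let $\D=((d_{ik}))$ be a nonrandom $n\times p$ matrix with rows $\vd_i'$. The generalized m.d.\ estimator uses $\D=\Q\X\A$, that is, $\vd_i=\vc_i$. With $r_i(\vb)=\vq_i'(\bm y-\X\vb)$, set
\[
\vU(y,\vb)=\sti\vd_i\big\{I(r_i(\vb)\le y)-I(-r_i(\vb)<y)\big\},\qquad \cL(\vb)=|\vU(\cdot,\vb)|_H^2,
\]
and let $\widehat\bbeta$ be a measurable minimizer of $\cL$. Since $r_i(\bbeta+\A\vu)=e_i-\vc_i'\vu$,
\begin{equation}\label{U}
\vU(y,\bbeta+\A\vu)=\sti\vd_i\big\{I(e_i\le y+\vc_i'\vu)+I(e_i\le -y+\vc_i'\vu)-1\big\}.
\end{equation}
Write $\vU_0=\vU(\cdot,\bbeta)$, let $f_i$ be the density of $F_i$, and define
\[
\G(y)=\sti f_i(y)\,\vd_i\vc_i',\qquad \Sg=\int\G'\G\,dH,\qquad \vT_n=\int\G'\vU_0\,dH .
\]
In Kim (2017) these are denoted by $\Sg_{\mathbf{DA}}(y)$, $\Sg$ and $\A\X'\widetilde\Q'\mathbf Z_n$.

\section{Asymptotic behavior of $\cL$ and $\widehat\bbeta$}\label{results}

The quadratic function that approximates $\cL$ is
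\[
\cL^*(\bbeta+\A\vu)=|\vU_0+2\G\vu|_H^2,\qquad \vu\in\R^p .
\]
The assumptions keep their original numbers.

\begin{description}
\item[(a.1)] $n\max_i\|\vd_i\|^2=O(1)$.
\item[(a.2)] $\max_i\int_0^\infty(1-F_i)^{1/2}dH=O(1)$.
\item[(a.3)] For all real sequences $a_n\le b_n$ with $b_n-a_n\to0$,
\[
\max_i\int_{a_n}^{b_n}\!\!\int f_i(y+x)\,dH(y)\,dx\to0 .
\]
\item[(a.4)] For each $b$ there is a $C$ such that, for $\|\vu\|\le b$, $\delta>0$ and $1\le k\le p$, the positive and negative parts $d_{ik}^\pm$ satisfy
\[
\limsup_n\Big|\sti d_{ik}^\pm\big\{F_i(\cdot+\vc_i'\vu+\delta\theta_i)-F_i(\cdot+\vc_i'\vu-\delta\theta_i)\big\}\Big|_H^2\le C\delta^2 .
\]
\item[(a.5)] For each $\vu\in\R^p$, $\ \big|\sum_i\vd_i\{F_i(\cdot+\vc_i'\vu)-F_i-\vc_i'\vu f_i\}\big|_H\to0$.
\item[(a.6)] The densities $f_i$ exist and are continuous.
\item[(a.7)] For $r=1/2,1,2$, the integrals $\int_0^\infty f_i^r\,dH$ are positive and their maximum over $i$ is $O(1)$.
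\item[(a.8)] $\sum_k k^2\alpha(k)<\infty$.
\end{description}
Because $2\alpha(k)^{1/2}\le k^2\alpha(k)+k^{-2}$, assumption (a.8) implies
\begin{equation}\label{pair}
\sum_{k\ge0}\alpha_2(k)^{1/2}<\infty .
\end{equation}

\begin{rem}
The printed (a.1) refers to the columns of $\D$. These have norm one when $\D=\Q\X\A$, so the rows must be meant. The $F_i$ may change with $n$, and we read (a.2), (a.3) and the upper bounds in (a.7) uniformly in $i$ and $n$. Kim (2017) uses the assumptions in this way, for instance in display (A.7) there and in the proof of Corollary 3.1. Uniformity is automatic when every $F_i$ equals one fixed $F$.
\end{rem}

\begin{rem}
The printed (a.8) concerns the mixing number $\alpha_\varepsilon$ of the $\varepsilon_i$, but the original proof applies it to the $e_i$. We state the assumption that is used, since the printed version makes the theorem false (Example \ref{ex1}).

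The printed version does suffice when $\Q$ acts locally. If $q_{ij}=0$ for $|i-j|>m$, with $m$ fixed, then $\alpha(k)\le\alpha_\varepsilon(k-2m)$ for $k>2m$, and (a.8) follows. Suppose instead that $|q_{ij}|\le C\rho^{|i-j|}$ with $0<\rho<1$, and that $f_i\le C$. Put $m=\lfloor k/3\rfloor$ and $e_i^*=\sum_{|j-i|\le m}q_{ij}\varepsilon_j$, so that $E|e_i-e_i^*|\le C\rho^m$. The indicators $I(e_i\in J)$ and $I(e_i^*\in J)$ agree unless $|e_i-e_i^*|>\rho^{m/2}$ or $e_i$ is within $\rho^{m/2}$ of an endpoint of $J$. Hence $\alpha_2(k)\le\alpha_\varepsilon(m)+C\rho^{m/2}$, and \eqref{pair} follows.
\end{rem}

The main result is Theorem 3.1 of Kim (2017), with a record of which assumptions can be relaxed.

\begin{thm}\label{main}
In the model \eqref{model}, assume {\rm(a.1)--(a.8)}. Then, for every $0<c<\infty$,
\[
E\sup_{\|\A^{-1}(\vb-\bbeta)\|\le c}|\cL(\vb)-\cL^*(\vb)|\to0 .
\]
Assumption {\rm(a.8)} may be replaced by \eqref{pair}. If $\D=\Q\X\A$, then {\rm(a.1)} and {\rm(a.4)} may be omitted.
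\end{thm}
\noindent\textbf{Proof.} Given in the Appendix.\qed

\medskip
To pass from the distance to its minimizer, we need the smallest eigenvalue of $\Sg$ to satisfy
\begin{equation}\label{eig}
\liminf_n\lambda_{\min}(\Sg)>0 .
\end{equation}
This condition is not listed in Kim (2017). The next result shows that it is equivalent to the conclusion of Corollary 3.1 there.

\begin{cor}\label{far}
Let $\D=\Q\X\A$ and let the assumptions of Theorem \ref{main} hold, possibly in their relaxed form. Then \eqref{eig} holds if and only if, for all $\epsilon>0$ and $0<M<\infty$, there is a $0<c<\infty$ such that
\begin{equation}\label{farbound}
P\Big(\inf_{\|\A^{-1}(\vb-\bbeta)\|\ge c}\cL(\vb)\ge M\Big)\ge1-\epsilon\qquad\text{for all large }n.
\end{equation}
\end{cor}

\begin{thm}\label{exp}
Under the assumptions of Corollary \ref{far} and \eqref{eig},
\[
\A^{-1}(\widehat\bbeta-\bbeta)=-\tfrac12\Sg^{-1}\vT_n+o_p(1).
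\]
\end{thm}

\begin{cor}\label{clt}
Let $\D=\Q\X\A$, and assume {\rm(a.1)--(a.3)}, {\rm(a.5)--(a.8)} and \eqref{eig}. If the covariance matrix $\Sg_{\mathbf{ZZ}}$ of $\vT_n$ satisfies $\|\Sg_{\mathbf{ZZ}}^{-1}\|=O(1)$, then
\[
\Sg_{\mathbf{ZZ}}^{-1/2}\Sg\A^{-1}(\widehat\bbeta-\bbeta)\to_d N(\bm0,\tfrac14\mathbf I_{p\times p}).
\]
\end{cor}
\noindent\textbf{Proofs.} Given in the Appendix.\qed

\begin{rem}
For $\D=\Q\X\A$, condition \eqref{eig} is automatic in two main cases. If every $f_i$ equals one fixed $f$, then $\Sg=|f|_H^2\mathbf I_{p\times p}$. If $H$ is Lebesgue measure, (a.2) gives $E|e_i|\le C$. For a unit vector $\vw$, the probability density $\vw'\G\vw=\sum_i(\vc_i'\vw)^2f_i$ then has mass at least $1/2$ on $[-2C,2C]$. Hence $\vw'\Sg\vw\ge|\vw'\G\vw|_H^2\ge1/(16C)$.
\end{rem}

\section{Two examples}\label{examples}

In both examples $p=1$, $\X=\bm1=(1,\dots,1)'$, $\D=\Q\X\A$, the $\varepsilon_i$ are independent $N(0,1)$, and $H$ has mass $1/2$ at each of $\pm1$. We will have $d_i=c_i=n^{-1/2}$, and the $e_i$ will share a centered normal density $f$ with variance at least one. Since $H$ is finite and $f,f'$ are uniformly bounded, (a.1)--(a.7) hold. By \eqref{U}, $U$ is even in $y$, so $\cL(b)=U(1,b)^2$.

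\begin{ex}[Mixing of the $\varepsilon_i$ is not enough]\label{ex1}
Take $\Q=(\mathbf I_{n\times n}+\bm1\bm1')^{1/2}$. Then $(e_i)$ has the law of $(Z_0+Z_i)$ for independent standard normal $Z_0,Z_1,\dots$, and we use this representation. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Given $Z_0=z$, Chebyshev's inequality yields, in probability,
\begin{align*}
n^{-1/2}U_0(1)&\to\mu(z):=\Phi(1-z)+\Phi(-1-z)-1,\\
U(1,\beta+A)-U_0(1)&\to g(z):=\phi(1-z)+\phi(1+z).
\end{align*}
Since $\cL^*(\beta+A)=\{U_0(1)+2f(1)\}^2$, it follows that
\[
n^{-1/2}\{\cL(\beta+A)-\cL^*(\beta+A)\}\to_p2\mu(Z_0)\{g(Z_0)-2f(1)\}.
\]
The limit is positive when $Z_0$ is large. So the expectation in Theorem \ref{main}, with $c=1$, tends to infinity.
\end{ex}

\begin{ex}[Condition \eqref{eig} is needed]
Take $\Q=n^3\mathbf I_{n\times n}$. Now (a.8) holds too, but $\Sigma=f(1)^2\to0$, so the second assertion in Corollary \ref{far} fails. Moreover, $\cL(\beta+Au)$ is a step function of $u$ that can jump only at the points $n^{1/2}(e_i\pm1)$. With probability $1-O(1/n)$ we have $|e_i-e_j|\ge4$ for all $i\ne j$, and then the minimizers fill an interval of length at least $2n^{1/2}$. Thus the expansion in Theorem \ref{exp} fails for a suitable choice of minimizer.
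\end{ex}

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}
\section*{Appendix}

Two lemmas precede the proof of Theorem \ref{main}. The first is deterministic.

\begin{lem}\label{mono}
Let $c,\delta>0$, and let $N\subset\R^p$ be a finite set such that every point of norm at most $c+2\delta$ is within $\delta$ of $N$. Suppose that $\gamma\ge0$ and $\vR:\R^p\to\R^p$ satisfy
\[
(\vv-\vu)'\{\vR(\vv)-\vR(\vu)\}\ge-\gamma\|\vv-\vu\|^2\qquad\text{for all }\vu,\vv .
\]
Then
\[
\sup_{\|\vu\|\le c}\|\vR(\vu)\|\le3\max_{\vv\in N}\|\vR(\vv)\|+9\gamma\delta .
\]
\end{lem}
\noindent\textbf{Proof.} Write $\vR(\vu)=\|\vR(\vu)\|\vw$ with $\|\vw\|=1$, and choose $\vv\in N$ within $\delta$ of $\vu+2\delta\vw$. Then $\vh=\vv-\vu$ has $\vh'\vw\ge\delta$ and $\|\vh\|\le3\delta$, so
\[
\delta\|\vR(\vu)\|\le\vh'\vR(\vu)\le\vh'\vR(\vv)+\gamma\|\vh\|^2\le3\delta\|\vR(\vv)\|+9\gamma\delta^2 .
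\]
Divide by $\delta$.\qed

\begin{lem}\label{var}
Assume {\rm(a.2)}, {\rm(a.3)}, {\rm(a.6)} and \eqref{pair}. Let $\vS(y)=\sum_i\vw_iI(e_i\in J_i(y))$, where the $\vw_i$ are nonrandom vectors with $\sum_i\|\vw_i\|^2=O(1)$ and the $J_i(y)$ are nonrandom intervals depending measurably on $y$.

{\rm(i)} If all $J_i(y)\subset\{x:|x|\ge|y|-1\}$, then $E|\vS-E\vS|_H^2=O(1)$.

{\rm(ii)} If all $J_i(y)\subset[y-\eta_n,y+\eta_n]$, where $\eta_n\to0$, then $E|\vS-E\vS|_H^2\to0$.
\end{lem}
\noindent\textbf{Proof.} We first check that (a.2) survives a unit shift. The number $K=\sup_xH([x,x+1])$ is finite. Indeed, for each $n$ choose $t_n$, $m_n>0$ and $0<h_n\le1/n$ with $f_1\ge m_n$ on $[t_n,t_n+2h_n]$. For $b_n=a_n+h_n$, the maximum in (a.3) is at least $m_nh_nH([t_n-a_n,t_n-a_n+h_n])$. If $K$ were infinite, a choice of $a_n$ would make this exceed one for every $n$, contrary to (a.3). Now take $\zeta_i\ge0$ with $P(\zeta_i\ge t)=P(|e_i|\ge t)^{1/2}$ for all $t$. By Fubini's theorem, symmetry and (a.2),
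\begin{equation}\label{tail}
\begin{split}
\int P(|e_i|\ge|y|-1)^{1/2}dH(y)&=E\,H([-\zeta_i-1,\zeta_i+1])\\
&\le2K+\int P(|e_i|\ge|y|)^{1/2}dH(y)\le C .
\end{split}
\end{equation}

For large $n$ the hypothesis of (ii) implies that of (i). Put $\pi_i(y)=P(e_i\in J_i(y))$ and $\omega_n=\max_i\int\pi_i\,dH$. The covariance of the $i$th and $j$th indicators is bounded in absolute value by $\pi_i(y)$ and by $\alpha_2(|i-j|)$, and hence by their geometric mean. Using $2|\vw_i'\vw_j|\le\|\vw_i\|^2+\|\vw_j\|^2$ and \eqref{tail}, we obtain
\[
E|\vS-E\vS|_H^2\le2\sti\|\vw_i\|^2\sum_{k\ge0}\min\big\{\omega_n,\,C\alpha_2(k)^{1/2}\big\}.
\]
By \eqref{pair} this is bounded. In case (ii), (a.3) gives $\omega_n\to0$, and the series tends to zero by dominated convergence.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} Either (a.1) or $\D=\Q\X\A$ gives $\sum_i\|\vd_i\|^2=O(1)$. By (a.7) and the Cauchy--Schwarz inequality, $|\G|_H\le\sum_i\|\vd_i\|\theta_i|f_i|_H=O(1)$. Define
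\begin{align*}
\vR(y,\vu)&=\sti\vd_i\big\{I(e_i\le y+\vc_i'\vu)-I(e_i\le y)\big\}-\G(y)\vu,\\
\Delta_n(c)&=\sup_{\|\vu\|\le c}|\vR(\cdot,\vu)|_H .
\end{align*}
(All suprema are of jointly Borel functions, so they are measurable once the measures are completed.) As $\G$ is even, \eqref{U} becomes
\begin{equation}\label{lin}
\vU(y,\bbeta+\A\vu)=\vU_0(y)+2\G(y)\vu+\vR(y,\vu)+\vR(-y,\vu).
\end{equation}
By the symmetry of $H$, the supremum in the theorem is therefore at most
\[
4\Delta_n(c)^2+4\Delta_n(c)\big(|\vU_0|_H+2c|\G|_H\big).
\]
The process $\vU_0(y)=\sum_i\vd_iI(e_i\le-|y|)-\sum_i\vd_iI(e_i>|y|)$ has mean zero, so $E|\vU_0|_H^2=O(1)$ by Lemma \ref{var}(i). It remains to show that $E\Delta_n(c)^2\to0$.

Fix $\vv\in\R^p$. The sum in $\vR(y,\vv)$ is of the form in Lemma \ref{var}(ii), with $\vw_i=\operatorname{sgn}(\vc_i'\vv)\vd_i$ and $\eta_n=\|\vv\|\max_i\theta_i$. Assumption (a.5) says that $|E\vR(\cdot,\vv)|_H\to0$. Hence
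\begin{equation}\label{point}
E|\vR(\cdot,\vv)|_H^2\to0\qquad\text{for each }\vv\in\R^p .
\end{equation}

Let $\D=\Q\X\A$. For every $i$,
\[
(\vc_i'\vv-\vc_i'\vu)\big\{I(e_i\le y+\vc_i'\vv)-I(e_i\le y+\vc_i'\vu)\big\}\ge0 .
\]
So Lemma \ref{mono} applies to $\vR(y,\cdot)$ with $\gamma=\|\G(y)\|$, and with a set $N$ that depends only on $p$, $c$ and $\delta$. Squaring and integrating gives
\[
E\Delta_n(c)^2\le18\sum_{\vv\in N}E|\vR(\cdot,\vv)|_H^2+162\,\delta^2|\G|_H^2 .
\]
Let $n\to\infty$, using \eqref{point}, and then $\delta\to0$. This proves the theorem for $\D=\Q\X\A$.

For any other $\D$, (a.4) takes the place of monotonicity in the last step. Let $N$ be a finite $\delta$-net of the ball $\|\vu\|\le c$, contained in that ball, and put $S_{\vv}(y)=\sum_i\|\vd_i\|I(|e_i-y-\vc_i'\vv|\le\delta\theta_i)$. If $\|\vu-\vv\|\le\delta$, then $\|\vR(y,\vu)-\vR(y,\vv)\|\le S_{\vv}(y)+\delta\|\G(y)\|$. Thus
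\[
\Delta_n(c)\le\sum_{\vv\in N}\big(|\vR(\cdot,\vv)|_H+|S_{\vv}-ES_{\vv}|_H\big)+\max_{\vv\in N}|ES_{\vv}|_H+\delta|\G|_H .
\]
The sum tends to zero in mean square by \eqref{point} and Lemma \ref{var}(ii). Since $\|\vd_i\|\le\sum_k(d_{ik}^++d_{ik}^-)$, (a.4) bounds the upper limit of the other two terms by $C\delta$, with $C$ free of $\delta$. Let $\delta\to0$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{far}.} Assume \eqref{eig} and let $\|\vw\|=1$. Each $\G(y)$ is symmetric and nonnegative definite, so
\[
\vw'\Sg\vw\le\int\|\G\|\,\vw'\G\vw\,dH\le|\G|_H|\vw'\G\vw|_H .
\]
Hence there is a $\kappa>0$ with $|\vw'\G\vw|_H\ge\kappa$ for all such $\vw$ and all large $n$. By \eqref{U}, $\vw'\vU(y,\bbeta+t\A\vw)$ is nondecreasing in $t$. For $t\ge c$, \eqref{lin} therefore gives
\[
0\le2c\,\vw'\G(y)\vw\le\vw'\big\{\vU(y,\bbeta+t\A\vw)-\vU_0(y)-\vR(y,c\vw)-\vR(-y,c\vw)\big\}.
\]
Taking norms,
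\[
\inf_{\|\vu\|\ge c}\cL(\bbeta+\A\vu)^{1/2}\ge2c\kappa-|\vU_0|_H-2\Delta_n(c).
\]
Since $|\vU_0|_H=O_p(1)$ and $\Delta_n(c)=o_p(1)$, a large $c$ gives \eqref{farbound}.

If \eqref{eig} fails, there are unit vectors $\vw_n$ with $|\G\vw_n|_H\to0$ along a subsequence. Along it, \eqref{lin} gives $\cL(\bbeta+c\A\vw_n)^{1/2}\le|\vU_0|_H+o_p(1)$ for every $c$. So for $\epsilon=1/2$ and a large $M$, no $c$ satisfies \eqref{farbound}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{exp}.} Put $\widehat\vu=\A^{-1}(\widehat\bbeta-\bbeta)$ and $\widetilde\vu=-\frac12\Sg^{-1}\vT_n$. Since $\cL(\widehat\bbeta)\le|\vU_0|_H^2$, Corollary \ref{far} gives $\widehat\vu=O_p(1)$. Since $\|\vT_n\|\le|\G|_H|\vU_0|_H$, also $\widetilde\vu=O_p(1)$. Completing the square and applying Theorem \ref{main},
\begin{align*}
4(\widehat\vu-\widetilde\vu)'\Sg(\widehat\vu-\widetilde\vu)&=\cL^*(\widehat\bbeta)-\cL^*(\bbeta+\A\widetilde\vu)\\
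&=\cL(\widehat\bbeta)-\cL(\bbeta+\A\widetilde\vu)+o_p(1)\le o_p(1).
\end{align*}
Now use \eqref{eig}.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{clt}.} Fix a unit vector $\vw$. We can write $\vw'\Sg_{\mathbf{ZZ}}^{-1/2}\vT_n=\sum_i\xi_i$, where $\xi_i$ is a centered function of $e_i$. The sum has variance one, and $|\xi_i|\le C\theta_i\int\|\G\|\,dH\le Cn^{-1/2}$ by (a.1) and (a.7). As $\|\Sg_{\mathbf{ZZ}}^{-1/2}\Sg\|=O(1)$, Theorem \ref{exp} and the Cram\'er--Wold device reduce the claim to $\sum_i\xi_i\to_dN(0,1)$.

We use Bernstein's blocking method and the following inequality of Ibragimov (1962). If $Y$ and $Y'$ are complex variables of modulus at most one, measurable with respect to $\sigma(e_i,\,i\le j)$ and $\sigma(e_i,\,i\ge j+k)$ respectively, then $|EYY'-EY\,EY'|\le16\alpha(k)$.

Cut $\{1,\dots,n\}$ into $O(n^{3/5})$ blocks of length $\lfloor n^{2/5}\rfloor$, separated by gaps of length $m=\lfloor n^{1/3}\rfloor$; the last piece may be shorter. The gaps contain $o(n)$ indices and $\sum_k\alpha(k)<\infty$, so their total contribution has variance $o(1)$. The covariances between different blocks add up to at most $C\sum_{k\ge m}\alpha(k)\to0$ in absolute value. Hence the sum of the block variances tends to one. Replacing the block sums by independent copies changes the characteristic function of their total by $O(n^{3/5}\alpha(m))$, which tends to zero by (a.8). Each block sum is bounded by $Cn^{-1/10}$, so Lindeberg's theorem applies to the copies.\qed

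\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Brown, B. M. (1985). Multiparameter linearization theorems. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{47}, 323--331.
\item Deo, C. M. (1973). A note on empirical processes of strong-mixing sequences. \textit{Ann. Probab.} \textbf{1}, 870--875.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \textit{Theory Probab. Appl.} \textbf{7}, 349--382.
\item Kim, J. (2017). Generalized minimum distance estimators in linear regression with dependent errors. arXiv:1701.01199.
\item Koul, H. L. (2002). \textit{Weighted Empirical Processes in Dynamic Nonlinear Models}, 2nd ed. Lecture Notes in Statistics \textbf{166}. Springer.
\item Koul, H. L. and DeWet, T. (1983). Minimum distance estimation in a linear regression model. \textit{Ann. Statist.} \textbf{11}, 921--932.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \textit{Econometric Theory} \textbf{7}, 186--199.
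\item Rio, E. (2017). \textit{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Ritov, Y. (1987). Tightness of monotone random fields. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{49}, 331--333.
\item Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University Press.
\item Yang, Y. (1996). Minimum distance estimation in a linear regression model: the $\varphi$-mixing case. \textit{Acta Sci. Natur. Univ. Pekinensis} \textbf{32}, no.~5.
\end{description}

\end{document}
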